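\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Transmit and Stride: Sharp Freshness--Cost Asymptotics for Gossiping Rings and Worst-Case Networks under Spatial Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter serves $n$ gossiping receivers. In each slot it may pay $C$ to update one of them, with success probability $p$, and it minimizes the long-term average of this cost plus the sum age of information (AoI). We solve this problem asymptotically, over all feedback policies, on a ring whose two gossip directions have fixed success probabilities with sum $q$. We assume \emph{spatial reuse}: a transmission silences only the links of the addressed receiver. If the transmitter may use a fraction $\beta$ of the slots and $n\beta\to\infty$, the least average age is $(5/3+o(1))\tau$, where $\tau=\sqrt{n/(3pq\beta)}$. A \emph{stride policy}, which needs no gossip acknowledgments, attains this value and asymptotically minimizes every tail probability of the age at once. This gives the optimal cost to first order for all $C=o(n^3)$. The result extends to all strongly connected periodic one-dimensional networks of finite range. The same formula also gives the worst optimal cost among all networks that are strongly connected by links of success probability at least $q$. When a transmission instead silences the whole network, we determine the ring and worst-case costs asymptotically within a factor $1.015$, and to first order if $n^{3/2}\ll C\ll n^3$.
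\end{abstract}

\section{Introduction}

When receivers relay status updates to each other, one transmission from the source can refresh many of them. The source then has to decide how often to pay for a transmission and where to send it. With freshness measured by the Age of Information (AoI), the basic question is how much freshness a given transmission budget can buy. Hasan and Arafa \cite{HA1} posed this question as a Markov Decision Process (MDP) for two receivers, and found a threshold structure in the optimal policy when gossip is more reliable than direct transmission. The state space of this MDP grows exponentially with the number of receivers. Our aim is to find its optimal value, and a policy that attains it, in large networks.

Threshold structures have also been established for version age with two receivers \cite{HA2}, in fully connected networks \cite{HA3}, and in a ring fed by an energy-harvesting sensor \cite{DP}. In these works the optimal cost is computed numerically. Li and Duan \cite{LD} prove NP-hardness and give approximation algorithms for a related seeding problem with deterministic spreading. Explicit large-network results are available when the source is not controlled. On a ring with Poisson updates and unit rates, Yates \cite{Yates} observed an age close to $1.25\sqrt n$, and Buyukates, Bastopcu and Ulukus \cite{BBU} identified the constant as $\sqrt{\pi/2}$. Orders of growth are known for rings with renewal updates \cite{SU} and, through first passage percolation, for bounded-degree graphs \cite{MM}. These results do not say what the best source with feedback can achieve.

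We answer this question for rings with spatial reuse. The optimal constant, in place of $\sqrt{\pi/2}\approx1.253$, is $5/(3\sqrt3)\approx0.962$, and the optimal age distribution is triangular. The lower bound comes from a \emph{two-slope law}: up to lower-order terms, the age histogram of any policy can rise with slope at most $c$ and fall with slope at most $2c$, where $c$ is proportional to the transmission rate. A simple policy attains both slopes. We then show that every strongly connected network can match the one-way ring, which gives the sharp worst-case trade-off. For a shared channel, the model of \cite{HA3}, our bounds leave a gap of at most $1.5\%$ when $C=O(n^{3/2})$.

The geometry behind the policy is classical. Its space-time pattern is the lattice of F\'ary's thinnest lattice covering by triangles \cite{Fary}. The associated L-shaped tile, and the constant $5/(3\sqrt3)$, appear in Wong and Coppersmith's bounds for double-loop networks \cite{WC}. Januszewski \cite{Jan} showed that nonlattice coverings by translates of a triangle are no thinner. Our count of two arcs per packet is a dynamic counterpart of the stair-polygon count used for such coverings by Sriamorn and Xue \cite{SX}. The bound proved here concerns the whole age distribution, and it holds for random spreading and updates chosen with feedback.

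\section{System Model and MDP Formulation}

In slot $t\in\{0,1,\dots\}$, the transmitter (TX) chooses an action $u(t)$: it idles, or it sends a fresh update to one of $n$ receivers at cost $C\ge0$. A direct update succeeds with probability $p>0$. Each directed gossip link has its own success probability. All outcomes are independent across links and slots.

Every gossip link is \emph{active} when TX idles. For slots in which TX addresses receiver $i$, we consider two rules.
\begin{itemize}
\item \emph{Spatial reuse:} the links not incident to $i$ stay active.
\item \emph{Shared channel:} no link is active.
\end{itemize}
For two receivers, both rules reduce to the one in \cite{HA1}.

The age of receiver $i$ is $a_i(t)$, with $a_i(0)=1$ and no upper cap. A successful direct update gives $a_i(t+1)=1$. Otherwise, $a_i(t+1)=1+\min_j a_j(t)$, where $j$ ranges over $i$ and the receivers whose link to $i$ is active and successful in slot $t$.

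A policy $\pi$ may randomize and may use all outcomes of earlier slots. This includes full knowledge of the ages. Its cost is
\begin{equation}
\rho^\pi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\Big[\sum_i a_i(t)+C\,\mathbf 1\{u(t)\ne\text{idle}\}\Big],
\end{equation}
and $\rho^*=\inf_\pi\rho^\pi$.

To describe the ages under an arbitrary policy, let
\begin{align*}
\beta_T&=\frac1T\sum_{t<T}\Pp(u(t)\ne\text{idle}),\\
\Phi_T(h)&=\frac1{nT}\sum_{t<T}\sum_i\Pp(a_i(t)\le h),\quad h=0,1,\dots
\end{align*}
A \emph{limit point} $(\beta,\Phi)$ of the policy is a pointwise limit of $(\beta_T,\Phi_T)$ along a subsequence. One always exists. We call $\beta$ its \emph{rate}, $f(h)=\Phi(h)-\Phi(h-1)$ its \emph{histogram}, and $A=\sum_{h\ge0}(1-\Phi(h))$ its \emph{average age}. We extend $\Phi$ to $[0,\infty)$ by linear interpolation. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\rho^\pi\ge nA+C\beta .
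\end{equation}

The \emph{ring} has receivers $\Z_n$, $n\ge3$. The links $i\to i+1$ succeed with probability $q_+$, and the links $i\to i-1$ with probability $q_-$. One of the two may be zero. We write
\[
q=q_++q_->0,\qquad \theta=q_+/q,\qquad \kappa=1/p+1/q.
\]
Asymptotic statements refer to $n\to\infty$ with $p$ and $q_\pm$ fixed, while $\beta$ and $C$ may depend on $n$. We write $x\sim y$ for $x/y\to1$.

\section{Policy Visualization and Performance}

Fix a rate $\beta\in(0,1]$. Let $\gamma=1$ under spatial reuse. On a shared channel, take $\beta\le1/2$ and let $\gamma=1-\beta$. Define
\begin{equation}\label{eq:scales}
\lambda=p\beta,\quad \tau=\sqrt{\frac{n}{3\gamma q\lambda}},\quad m=\lceil\lambda\tau\rceil,\quad d=\frac n{3m}.
\end{equation}
The \emph{stride policy} keeps a count $K$ of its successful transmissions. In each slot, independently with probability $\beta$, it transmits to receiver
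\begin{equation}\label{eq:stride}
x_K=\lfloor d\,\xi_K\rfloor \bmod n,\qquad \xi_K=\Big(3+\frac{1+\theta}{m}\Big)K .
\end{equation}
Thus TX moves a fixed distance along the ring after every success, and completes a lap in about $\tau$ slots. When $q_+=q_-$, each lap lands about halfway between the targets of the previous one. The only feedback used is the acknowledgment of direct updates.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=.85,yscale=.65]
\begin{scope}
\clip (-4,-.3) rectangle (4,4.3);
\fill[gray!35] (0,0)--(1,2)--(.5,3)--(0,2)--(-.5,3)--(-1,2)--cycle;
\foreach \r in {-3,...,4}{\foreach \h in {-4,...,3}{
\begin{scope}[shift={({1.5*\r+3*\h},\r)}]
\draw (0,0)--(1,2)--(.5,3)--(0,2)--(-.5,3)--(-1,2)--cycle;
\fill (0,0) circle (2.5pt);
\end{scope}}}
\end{scope}
\draw[->] (-4.2,-.5)--(4.2,-.5) node[midway,below]{\footnotesize position on the ring};
\draw[->] (-4.2,-.5)--(-4.2,4.5) node[above]{\footnotesize time$/\tau$};
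\foreach \y in {0,...,4}{\node[left] at (-4.2,\y) {\footnotesize $\y$};}
\end{tikzpicture}
\caption{Limiting pattern of the stride policy for $q_+=q_-$. Dots are direct updates. Each tile shows where and when one packet is held.}
\label{fig:tiles}
\end{figure}

Fig.~\ref{fig:tiles} shows the resulting pattern. A packet spreads freely until age $2\tau$. It is then split in two by a new update, just as fresher packets reach it from both sides. The two pieces vanish at age $3\tau$. The age divided by $\tau$ therefore approaches a triangular random variable $X$ with mean $5/3$ and distribution function
\begin{equation}
F(x)=\begin{cases}x^2/6,&0\le x\le2,\\ 1-(3-x)^2/3,&2\le x\le3,\\ 1,&x\ge3.\end{cases}
\end{equation}

Let $B=\frac{5}{3\sqrt3}\,n^{3/2}/\sqrt{pq}$, so that $5n\tau/3=B/\sqrt{\beta\gamma}$. Optimizing the rate gives the following costs for spatial reuse and for the shared channel:
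\begin{align}
\rho_R&=\min_{0<\beta\le1}\Big\{\frac B{\sqrt\beta}+C\beta\Big\}\notag\\
&=\begin{cases}B+C,&C\le B/2,\\ n\,\big(25C/(4pq)\big)^{1/3},&C\ge B/2,\end{cases}\\
\rho_S&=\min_{0<\beta\le1/2}\Big\{\frac B{\sqrt{\beta(1-\beta)}}+C\beta\Big\}.
\end{align}
We denote the minimizers by $\beta_R=\min\{1,(B/2C)^{2/3}\}$ and $\beta_S$. The next section proves these performance claims and compares them with all other policies.

\section{Structural Analysis of the Optimal Trade-off}

\subsection{Properties of the Age Distribution}\label{sec:converse}

Fix any policy on the ring. Let $Z_s$ indicate a successful direct update in slot $s$, and call this update \emph{packet $s$}. For $t>s$, let $W_s(t)$ be the number of receivers that hold packet $s$ at time $t$. Let $k_s(t)$ be one plus the number of slots before $t$ in which a direct update overwrote a holder of packet $s$. We set $W_s=k_s=0$ if $Z_s=0$.

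Let $g(t)=\mathbf 1\{u(t)=\text{idle}\}$ on a shared channel, and $g(t)=1$ otherwise. We write $\E_t$ for expectation given $u(t)$ and everything before slot $t$.

\begin{lemma}[Growth and decay of a packet]\label{lem:packet}
For $t>s$,
\begin{align}
\E_t[W_s(t+1)-W_s(t)]&\le qZ_s\,g(t),\label{eq:gain}\\
\E_t[W_s(t)-W_s(t+1)]&\le qk_s(t)\notag\\
&\quad+\E_t[k_s(t+1)-k_s(t)].\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
Assume $Z_s=1$. The receivers that have held packet $s$ at some time up to $t$ form an arc, because each new holder is adjacent to an earlier one. All of them now hold packet $s$ or a fresher packet. Hence a new holder can be gained only over a link that leaves this arc. There is at most one such link in each direction, which proves \eqref{eq:gain}.

Next we show by induction that the current holders form at most $k_s(t)$ arcs. This is true at $t=s+1$. We pass from $t$ to $t+1$ in three steps.

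First, add the new holders. Each is adjacent to a current holder, so the number of arcs does not increase. Second, remove the holders that receive a fresher packet by gossip. Each has a neighbor with a fresher packet at time $t$, and this neighbor is not in the enlarged set. So only endpoints of arcs are removed, and again the number does not increase. Third, remove the holder overwritten by TX, if there is one. This adds at most one arc, and it increases $k_s$ by one.

A holder is lost by gossip only over a link that enters the set of holders. There are at most $k_s(t)$ such links in each direction. Adding the loss to a direct update gives \eqref{eq:loss}.
\end{proof}

A single packet may be split many times. However, each direct update creates one packet and splits at most one other, so the average of $k_s$ over packets is at most two. This gives the two-slope law.

\begin{proposition}\label{prop:slopes}
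Let $(\beta,\Phi)$ be a limit point of any policy on the ring, and let $c=pq\beta/n$. Take $\gamma=1$, or any $\gamma\in[1-\beta,1]$ on a shared channel. Then, for $0<y\le z$,
\begin{align}
\Phi(y)&\le c\,(\gamma y^2/2+\kappa y),\label{eq:rise}\\
f(\lceil z\rceil)&\ge f(\lceil y\rceil)-2c\,(z-y+\kappa).\label{eq:fall}
\end{align}
\end{proposition}

\begin{proof}
All limits are along the subsequence that defines the limit point. Let $N(T)=\sum_{s<T}Z_s$, so that $\E N(T)/T\to\lambda=p\beta$. For $t\ge a$, the receivers of age $a$ are the holders of packet $t-a$. Therefore
\begin{equation}\label{eq:hist}
nf(a)=\lim\frac1T\sum_{s<T}\E W_s(s+a).
\end{equation}

Each success overwrites one receiver, so for every $a\ge1$,
\[
\sum_{s<T}\big(k_s(s+a)-Z_s\big)\le N(T+a)\le N(T)+a.
\]
For integers $1\le a\le b$, sum \eqref{eq:loss} over $s+a\le t<s+b$ and over $s<T$. With \eqref{eq:hist} and the last display, this gives
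\[
n\,(f(a)-f(b))\le 2q\lambda(b-a)+\lambda .
\]
Since $\lceil z\rceil-\lceil y\rceil\le z-y+1$ and $1+1/(2q)\le\kappa$, we obtain \eqref{eq:fall}.

For an integer $h\ge1$, \eqref{eq:gain} and $W_s(s+1)=Z_s$ give
\begin{equation}\label{eq:sumgain}
\sum_{a=1}^h\E W_s(s+a)\le h\E Z_s+q\sum_{a=1}^{h-1}(h-a)\E[Z_s g(s+a)].
\end{equation}
Using $g\le1$, we get $\Phi(h)\le c\,[h^2/2+(1/q-1/2)h]$.

On a shared channel, $\E_tZ_t=p(1-g(t))$. Hence
\[
\E[Z_sg(s+a)]=\E Z_s-\E[Z_sZ_{s+a}]/p .
\]
Let $Y_s=Z_s+\dots+Z_{s+h-1}$. Expanding the squares,
\[
\sum_{s<T}Y_s^2=hN(T)+2\sum_{s<T}\sum_{a=1}^{h-1}(h-a)Z_sZ_{s+a}+O(h^3).
\]
By Jensen's inequality, $\frac1T\sum_{s<T}\E Y_s^2\ge(\lambda h)^2-o(1)$ as $T\to\infty$. So the expected double sum, divided by $T$, is at least $(\lambda^2h^2-\lambda h)/2-o(1)$. Substituting in \eqref{eq:sumgain} yields
\[
\Phi(h)\le c\Big[(1-\beta)\frac{h^2}2+\Big(\frac1q+\frac1{2p}-\frac12\Big)h\Big].
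\]
In both cases $\Phi(h)\le c\,[\gamma h^2/2+(\kappa-1/2)h]$. The linear interpolant of $h^2$ is at most $y^2+y$, and \eqref{eq:rise} follows.
\end{proof}

In particular, $\beta=0$ forces $A=\infty$. For positive rates, the two slopes force a triangular bound. Define
\[
\mu(\gamma)=\frac{4+\gamma}{3\sqrt{2+\gamma}},
\]
which increases on $[0,1]$ to $\mu(1)=5/(3\sqrt3)$.

\begin{proposition}\label{prop:lower}
In the setting of Proposition~\ref{prop:slopes}, with $\beta,\gamma>0$,
\begin{equation}\label{eq:meanlower}
A\ge\mu(\gamma)\sqrt{\frac{n}{pq\beta\gamma}}-\frac{6\kappa}{\gamma}.
\end{equation}
Moreover, with $\tau=\sqrt{n/(3pq\beta)}$,
\begin{equation}\label{eq:cdflower}
\Phi(x\tau)\le F(x)+2\kappa/\tau\qquad\text{for all }x\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Let $y_2=\sqrt{(2+\gamma)/(c\gamma)}$ and $y_1=2y_2/(2+\gamma)$. Consider the probability density that rises from zero with slope $\gamma c$ on $[0,y_1]$ and falls to zero with slope $-2c$ on $[y_1,y_2]$. Let $G$ be its distribution function. Put $D=\Phi-G$ and $D'(y)=f(\lceil y\rceil)-G'(y)$. We claim that $D\le2c\kappa y_2$ everywhere.

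For $y\le y_1$, \eqref{eq:rise} gives $D(y)\le c\kappa y$. For $y\ge y_2$, we have $D(y)\le0$. Now fix $y\in(y_1,y_2)$. By \eqref{eq:fall}, $D'$ decreases by at most $2c\kappa$ from any point of $[y_1,y_2]$ to any later one. If $D'(y)\le0$, then $D'\le2c\kappa$ on $[y_1,y]$, and so
\[
D(y)\le c\kappa y_1+2c\kappa(y-y_1).
\]
If $D'(y)>0$, then $D'\ge-2c\kappa$ on $[y,y_2]$, and so
\[
D(y)\le D(y_2)+2c\kappa(y_2-y).
\]
This proves the claim.

The mean of $G$ is $(y_1+y_2)/3=\mu(\gamma)/\sqrt{c\gamma}$. Thus
\[
A\ge\int_0^{y_2}(1-\Phi(y))\,dy\ge\frac{\mu(\gamma)}{\sqrt{c\gamma}}-2c\kappa y_2^2,
\]
and $cy_2^2\le3/\gamma$ gives \eqref{eq:meanlower}. For $\gamma=1$ we have $c=1/(3\tau^2)$, $y_2=3\tau$ and $G(x\tau)=F(x)$, which gives \eqref{eq:cdflower}.
\end{proof}

\begin{remark}\label{rem:any}
For $\gamma=1$, these proofs do not depend on which links a transmission silences, and they apply if it silences none. In this case $\beta$ may also be any upper bound on the rate, since \eqref{eq:rise} and \eqref{eq:fall} remain true when $c$ is increased.
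\end{remark}

\subsection{Performance of List Policies}

We now use the parameters in \eqref{eq:scales} and assume $n\beta\to\infty$. Then $m\to\infty$, $\tau\to\infty$, $\tau=o(n)$, and $d\sim\gamma q\tau$. Fix $\delta\in(0,1/10]$. Implicit constants may depend on $\delta$.

A \emph{list policy} has a sequence $(x_k)_{k\in\Z}$ of receivers or blanks, and a pointer $K(t)$ with $K(0)=0$. In each slot it makes an \emph{attempt} with probability $\beta$. An attempt is a transmission to $x_{K(t)}$, and the pointer advances by one on success. If the entry is blank, TX idles during the attempt and advances with probability $p$. Attempts and advances are thus i.i.d.\ across slots and independent of the gossip outcomes. The stride policy is a list policy.

A \emph{route} for a pointer value $K$ and a receiver $i$ consists of an integer $j\in[\delta m,4m]$ and a set $Q$ of receivers, containing $x_{K-j}$ and $i$, with two properties:
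\begin{itemize}
\item[(R1)] Only $O(1)$ of the entries $x_{K-6m},\dots,x_K$ lie in $Q$.
\item[(R2)] If the links inside $Q$ are active for $\lfloor\gamma(j/m-\delta)\tau\rfloor$ slots, they carry a packet from $x_{K-j}$ to $i$ with probability $1-o(1)$.
\end{itemize}
Both bounds must be uniform in $K$ and $i$. We call $\ell(K,i)=j/m$ the \emph{lag} of the route.

\begin{lemma}[From lags to ages]\label{lem:route}
Suppose that every pair $(K,i)$ has a route, and let $w=\lceil5\tau\rceil$. Uniformly in $i$ and $t\ge w$,
\begin{align*}
&\Pp\big(a_i(t)>(\ell(K(t),i)+\delta)\tau\big)=o(1),\\
&\E a_i(t)\le\big(\E\ell(K(t),i)+\delta+o(1)\big)\tau .
\end{align*}
\end{lemma}

\begin{proof}
Condition on everything before slot $t-w$. With probability $1-o(1)$, the window $[t-w,t)$ has two properties. First, each subinterval $I$ contains $\lambda|I|+O(m^{2/3})$ advances and $\beta|I|+O(\tau^{2/3})$ attempts. This follows from Kolmogorov's maximal inequality. Second, no $\lceil\tau^{1/4}\rceil$ consecutive attempts all fail to advance. This follows from a union bound.

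Condition further on attempts and advances with these properties. They determine $K=K(t)$ and its route $(j,Q)$. The pointer stays in $[K-6m,K]$ during the window, and entry $K-j$ was delivered in a slot $s$ with $t-s=(j/m+o(1))\tau$.

Between $s$ and $t$, all links inside $Q$ are active in at least $\gamma(t-s)-o(\tau)$ slots. On a shared channel, this follows from the count of attempts. Under spatial reuse, (R1) shows that TX addresses $Q$ in only $O(\tau^{1/4})$ slots. The conditioning does not affect the gossip outcomes in the window. By (R2), receiver $i$ therefore holds packet $s$ or a fresher one at time $t$, with probability $1-o(1)$.

This proves the first bound, with an error $\epsilon_n\to0$ that is uniform over the history before $t-w$. For an integer $r\ge1$, the event $a_i(t)>rw$ requires $t\ge rw$ and an age above $w$ at each of the times $t,t-w,\dots,t-(r-1)w$. Since $(\ell+\delta)\tau\le w$, its probability is at most $\epsilon_n^r$. Summing over $r$ gives the second bound.
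\end{proof}

The routes will come from the tiling in Fig.~\ref{fig:tiles}. Let $\xi$ denote position in units of $d$, and $\eta$ time in units of $\tau$. For $\theta\in[0,1]$, define the lattice
\[
\Lambda=\{((1+\theta)r+3h,\ r):\ r,h\in\Z\}.
\]

\begin{lemma}[Tiling]\label{lem:tile}
Each point $P\in\R^2$ can be assigned a remainder $(\xi',\eta')\in P+\Lambda$ such that $4\delta\le\eta'<3+4\delta$ and
\begin{equation}\label{eq:cone}
-(1-\theta)\eta'+2\delta\le\xi'\le\theta\eta'-2\delta .
\end{equation}
If $P$ is random and its law on $\R^2/\Lambda$ tends to the uniform law, then $\eta'$ tends in law to $X+4\delta$.
\end{lemma}

\begin{proof}
Use the coordinates $\alpha=\xi+(1-\theta)\eta$ and $\alpha'=\theta\eta-\xi$, so that $\eta=\alpha+\alpha'$. In these coordinates, $\Lambda$ consists of the integer pairs with $\alpha\equiv\alpha'\pmod3$.

Let $L$ be the union of the half-open unit squares with lower left corners $(0,0)$, $(1,0)$ and $(0,1)$. These corners represent the three residues of $\alpha-\alpha'$, so the translates of $L$ by $\Lambda$ tile the plane. Take the remainder in $L+(2\delta,2\delta)$. It satisfies the stated inequalities.

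The remainder map is a piecewise translation. It is therefore continuous almost everywhere and preserves the uniform law. Finally, for a uniform point of $L$, the sum $\alpha+\alpha'$ has density $x/3$ on $[0,2]$ and $2(3-x)/3$ on $[2,3]$, which is the density of $X$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $n\beta\to\infty$, with $\gamma$ and $\tau$ as in \eqref{eq:scales}. Consider either
\begin{itemize}
\item[(a)] the ring with the stride policy, or
\item[(b)] a network with a spanning tree directed away from its root, all of whose links succeed with probability at least a fixed $q>0$, with a suitable randomly drawn list.
\end{itemize}
Then $\rho^\pi\le(5/3+o(1))n\tau+C\beta$. Every limit point has rate at most $\beta$, satisfies $A\le(5/3+o(1))\tau$, and satisfies $\Phi(x\tau)\ge F(x)-o(1)$. The error terms are uniform in $x$ and in the network.
\end{proposition}

\begin{proof}
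We construct routes such that, for a uniform receiver and the time-averaged law of the pointer, the lag is at most $X_n+5\delta+o(1)$. Here $X_n\in[0,3]$ tends in law to $X$. Lemma~\ref{lem:route} then gives the claims with errors $O(\delta)+o(1)$, and we let $\delta\to0$ sufficiently slowly.

\emph{(a) The ring.} Fix $K$. The arcs $[\xi_k,\xi_{k+1})$ with $K-m<k\le K$ cover the circle $\R/3m\Z$, with an overlap of length $1+\theta$. For a receiver $i$, choose such a $k$ whose arc contains $i/d$, and set
\[
P=\big(i/d-\xi_k,\ (K-k)/m\big)\in[0,3+2/m)\times[0,1).
\]
For uniform $i$, the law of $P$ tends to the uniform law on $[0,3)\times[0,1)$, uniformly in $K$. This rectangle is a fundamental domain of $\Lambda$.

By Lemma~\ref{lem:tile}, $P=((1+\theta)r+3h,r)+(\xi',\eta')$ with bounded integers $r$ and $h$. Put $k'=k+rm+h$ and $j=K-k'$. From \eqref{eq:stride},
\[
\xi_{k'}\equiv\xi_k+(1+\theta)r+3h+O(1/m)\pmod{3m}.
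\]
Hence $j/m=\eta'+o(1)$, and the displacement from $x_{k'}$ to $i$ is $zd$ with $z=\xi'+o(1)$. Let $Q$ be the corresponding arc.

If $z\ge0$, then \eqref{eq:cone} gives $\theta>0$ and $z/\theta\le\eta'-2\delta+o(1)$. The time to cross $Q$ is a sum of independent geometric variables, with variance $O(\tau)$ and mean
\[
zd/q_+\le\gamma\tau\,(j/m-2\delta+o(1)).
\]
Chebyshev's inequality gives (R2). The case $z<0$ is the same with $q_-$ and $1-\theta$.

The arc $Q$ has length at most $4d$. Consecutive entries are at least $3d-1$ apart, and $6m+1$ entries make at most seven laps. This gives (R1). By Lemma~\ref{lem:tile}, we may take $X_n=\eta'-4\delta$.

\emph{(b) The tree.} Take $\theta=1$ and round $d$ up to an integer. We copy the pattern of the one-way ring along the depth of the tree, with independent shifts in different pieces.

Let $S=\lceil d\sqrt m\rceil$. Repeatedly choose a deepest receiver whose remaining subtree has at least $S$ receivers, call it a \emph{hub}, and remove that subtree. Make the root a hub as well. There are at most $n/S+1=O(\sqrt m)$ hubs. Deleting them from the original tree leaves \emph{pieces} with fewer than $S$ receivers each.

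Call a receiver \emph{inner} if it has a descendant at distance $\lceil\delta d\rceil$ in its own piece. Let $n_0$ be the number of inner receivers. We create three kinds of entries, each with a phase in $\R/3\Z$.
\begin{itemize}
\item For each piece, draw independent uniform variables $e\in\{0,\dots,d-1\}$ and $\omega\in[0,3)$. An inner receiver of the piece at depth $e+hd$, with $h\in\Z$, is an \emph{anchor}. It gets one entry, with phase $\omega-h$.
\item Each hub gets $\lceil3/\delta\rceil$ entries with equally spaced phases.
\item There are $\lfloor3m-n_0/d\rfloor$ blanks with independent uniform phases.
\end{itemize}
Thus the pairs $(\text{depth}/d,\text{phase})$ of the anchors of a piece lie on $(e/d,\omega)+\Lambda$.

The anchors of a piece start disjoint downward paths of $\lceil\delta d\rceil$ receivers, so each piece has $O(\sqrt m)$ anchors. Each inner receiver is an anchor with probability $1/d$, and then has a uniform phase. The number of entries with phase in $[0,z)$ therefore has mean $mz+O(\sqrt m)$ and variance $O(m^{3/2})$. By Chebyshev's inequality and monotonicity in $z$, with probability $1-o(1)$ this number is $mz+o(m)$ uniformly on $[0,3]$. We draw the entries conditionally on this event, which changes all probabilities by $o(1)$.

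Sort the $M=3m+o(m)$ entries by phase, and repeat them periodically to form the list. The pointer modulo $M$ is uniform in time average. Associate with each $K$ a uniform point $\eta\in[3K/M,3(K+1)/M)$. For uniform $K$ modulo $M$, the point $\eta$ is uniform modulo $3$ and independent of the shifts.

For a receiver $i$, apply Lemma~\ref{lem:tile} to
\[
P=\big((\operatorname{depth}(i)-e)/d,\ \eta-\omega\big),
\]
where $(e,\omega)$ belongs to the piece of $i$, or is drawn afresh if $i$ is a hub. Since $[0,1)\times[0,3)$ is a fundamental domain when $\theta=1$, the law of $P$ on $\R^2/\Lambda$ tends to the uniform law. The number $\xi'd$ is an integer, and $2\delta\le\xi'\le\eta'-2\delta$.

Walk up from $i$ for $\xi'd$ steps, stopping at the first hub if one is met. If none is met, the endpoint is inner and has the depth of an anchor. It is therefore an anchor, and its phase is $\eta-\eta'$ modulo $3$. If a hub is met, it has an entry with phase in $[\eta-\eta'-\delta,\eta-\eta']$ modulo $3$. In either case, the endpoint is an entry $x_{K-j}$ with
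\[
\eta'-o(1)\le j/m\le\eta'+\delta+o(1).
\]

Let $Q$ be the path just walked. It has at most $(\eta'-2\delta)d$ links, each with success probability at least $q$, so (R2) follows as in part (a). It contains at most one hub and $O(1)$ anchors, and $6m+1$ entries span fewer than three periods. This gives (R1). Again we take $X_n=\eta'-4\delta$.
\end{proof}

\subsection{Optimality of the Stride Policy}

We can now state the main results for the ring.

\begin{theorem}\label{thm:age}
Consider the ring with spatial reuse. Let $\beta\in(0,1]$ and $\tau=\sqrt{n/(3pq\beta)}$. For every $n\ge3$ and every policy, each limit point of rate at most $\beta$ satisfies
\[
A\ge\tfrac53\tau-6\kappa,\qquad \Phi(x\tau)\le F(x)+2\kappa/\tau\quad(x\ge0).
\]
If $n\beta\to\infty$, the stride policy has $A\sim\frac53\tau$, and $\Phi(x\tau)\to F(x)$ uniformly in $x$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:lower} for $\gamma=1$, Remark~\ref{rem:any}, and Proposition~\ref{prop:upper}(a).
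\end{proof}

Thus one policy is asymptotically best for every deadline $x\tau$, and hence for every bounded nondecreasing penalty of $a_i/\tau$. Knowing the ages of all receivers gives no first-order advantage over knowing only which direct updates succeeded.

\begin{theorem}\label{thm:cost}
Consider the ring with $C=o(n^3)$.
\begin{itemize}
\item[(i)] Under spatial reuse, $\rho^*\sim\rho_R$.
\item[(ii)] On a shared channel,
\[
(1-o(1))\,\rho_S/1.015\le\rho^*\le(1+o(1))\,\rho_S .
\]
If also $C/n^{3/2}\to\infty$, then $\rho^*\sim\rho_S\sim\rho_R$.
\end{itemize}
The stride policy, with rate $\beta_R$ in (i) and $\beta_S$ in (ii), attains the upper bounds.
\end{theorem}

\begin{proof}
The condition $C=o(n^3)$ gives $n\beta_R\to\infty$. The formula for $\beta_R$ gives
\begin{equation}\label{eq:threehalves}
\rho_R\le\tfrac32B/\sqrt{\beta_R}.
\end{equation}
Trying the rate $\beta_R/2$ shows that $\rho_S\le2\rho_R$. Since $\rho_S\ge B/\sqrt{\beta_S}$, we get $\beta_S\ge\beta_R/9$. So Proposition~\ref{prop:upper} applies at both rates and gives the upper bounds.

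Now take a limit point of any policy. We may assume that its rate $\beta$ is positive. By \eqref{eq:fatou} and \eqref{eq:meanlower} with $\gamma=1$, we have $\rho^\pi\ge\rho_R-6\kappa n$ in both models. Since $n=o(B)$, this proves (i). If $C/n^{3/2}\to\infty$, then $\beta_R\to0$ and hence $\rho_S\sim\rho_R$. This proves the last claim of (ii).

For the remaining bound, let $\gamma=\max\{1-\beta,1/5\}$ and $\hat\beta=\min\{\beta,1/2\}$. We claim that
\begin{equation}\label{eq:compare}
\frac{\mu(\gamma)}{\sqrt{\beta\gamma}}\ge\frac{\mu(0.48)}{\sqrt{\hat\beta(1-\hat\beta)}} .
\end{equation}
For $\beta\le0.52$, this holds because $\mu$ is increasing and $\beta(1-\beta)\le\hat\beta(1-\hat\beta)$. For $0.52\le\beta\le0.8$, the left side is $\mu(\gamma)/\sqrt{\gamma(1-\gamma)}$. Its logarithmic derivative in $\gamma$ is
\[
\frac{\gamma}{2(4+\gamma)(2+\gamma)}-\frac{1-2\gamma}{2\gamma(1-\gamma)}\le0.03-0.08<0,
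\]
so on this range it is smallest at $\beta=0.52$. For $\beta>0.8$, the left side is at least $\sqrt5\,\mu(1/5)>2$, while the right side is below $2$.

Finally, $\mu(1)/\mu(0.48)<1.015$. Thus \eqref{eq:fatou}, \eqref{eq:meanlower} and \eqref{eq:compare} give $\rho^\pi\ge\rho_S/1.015-30\kappa n$.
\end{proof}

\subsection{Worst-Case and Periodic Networks}

The same formulas give the best guarantee that connectivity alone can provide.

\begin{theorem}\label{thm:worst}
Fix $p,q\in(0,1]$ and let $C=o(n^3)$. Let $\bar\rho$ be the supremum of $\rho^*$ over all networks of $n$ receivers that are strongly connected by links of success probability at least $q$. Under spatial reuse, $\bar\rho\sim\rho_R$, and the one-way ring is asymptotically a worst network. On a shared channel, $\bar\rho$ satisfies the conclusions of Theorem~\ref{thm:cost}(ii).
\end{theorem}

\begin{proof}
Each such network has a spanning tree as in Proposition~\ref{prop:upper}(b). Using the rate $\beta_R$ or $\beta_S$ gives the upper bounds, uniformly in the network. The ring with $q_+=q$ and $q_-=0$ belongs to the class, so Theorem~\ref{thm:cost} gives the lower bounds.
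\end{proof}

Finally, we show that the triangular law does not depend on nearest-neighbor gossip. Fix a strongly connected network on $\Z\times\{1,\dots,b\}$. Suppose that its link probabilities are invariant under shifts of the first coordinate, called the \emph{column}, and that each link spans at most $R$ columns. Wrapping it around $n/b$ columns gives a \emph{periodic one-dimensional network}. Ladders and rings with longer links are examples.

In the infinite network with all links active, the time $H(i,j)$ to carry a packet from $i$ to $j$ is distributed as a first passage time with independent geometric link times. It has finite mean. Kingman's theorem \cite{Kingman} states that a stationary, ergodic, subadditive family of nonnegative integrable variables, divided by its length, converges in $L^1$ to a constant. Passage times within a column have bounded mean, so the limits do not depend on the rows of $i$ and $j$. Hence there are speeds $v_\pm\in(0,R]$ such that
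\begin{equation}\label{eq:speed}
\E\big|H(i,j)-|z|/v_\pm\big|=o(|z|)\quad\text{as }z\to\pm\infty,
\end{equation}
where $z$ is the column displacement from $i$ to $j$.

\begin{theorem}\label{thm:periodic}
Consider a periodic one-dimensional network with spatial reuse. Number its receivers column by column, and set $q_\pm=bv_\pm$. If $n\beta\to\infty$, every limit point of rate at most $\beta$ satisfies $\Phi(x\tau)\le F(x)+o(1)$ and $A\ge(5/3-o(1))\tau$, and the stride policy attains both bounds. If $C=o(n^3)$, then $\rho^*\sim\rho_R$.
\end{theorem}

\begin{proof}
For achievability, repeat the proof of Proposition~\ref{prop:upper}(a), taking for $Q$ all receivers within $5R\tau$ columns of $x_{K-j}$. This set has $O(d)$ receivers, so (R1) holds. It does not wrap around, and a packet cannot leave it in $4\tau$ slots. Thus \eqref{eq:speed} and Markov's inequality give (R2).

For the converse, build an auxiliary ring with $n'=\lfloor n/(bR)\rfloor$ nodes and link probabilities $v_\pm/R$. Its links are independent of the real ones and are never silenced. Map column $z$ to node $\lfloor zbn'/n\rfloor$. The image of a uniform receiver is then within $o(1)$ of uniform in total variation. Copy every transmission, with its outcome, to the image of its target.

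This defines a randomized policy on the auxiliary ring, with the same rate and with time scale $(1+o(1))\tau$. Pass to a further subsequence to obtain its age distribution $\Phi'$. By \eqref{eq:cdflower} and Remark~\ref{rem:any}, $\Phi'(x\tau)\le F(x)+o(1)$.

Fix an integer $y\le4\tau$. Suppose that, at a time $t\ge y$, receiver $i$ has age at most $y$ while its image has a larger age than $y$. Then $i$ holds some packet $s$ with
\[
\min\{H,y\}\le t-s-1<\min\{H',y\}.
\]
Here $H$ is the passage time from the target of packet $s$ to $i$, starting in slot $s+1$ with all links active. The time $H'$ is defined in the same way for their images.

Given the target, both times are independent of the history up to slot $s$. Only the $O(\tau)$ receivers within $Ry$ columns of the target can be involved. For each of them, \eqref{eq:speed} and Chebyshev's inequality show that both truncated times equal $\min\{|z|/v_\pm,y\}+o(\tau)$ in $L^1$. Each packet therefore accounts for $o(\tau^2)$ such pairs $(i,t)$ in expectation. Since $\lambda\tau^2/n=O(1)$, we get $\Phi(y)\le\Phi'(y)+o(1)$, uniformly in $y$. This proves the bound on $\Phi$, and integrating over $[0,3\tau]$ proves the bound on $A$.

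For the cost, take a limit point of rate $\beta'$, and apply the bound on $A$ with $\beta=\max\{\beta',\beta_R/3\}$. If $\beta=\beta'$, then $nA+C\beta'\ge(1-o(1))\rho_R$ by the definition of $\rho_R$. Otherwise, the same inequality follows from \eqref{eq:threehalves}.
\end{proof}

\section{Conclusion}

Under spatial reuse, we found the first-order trade-off between freshness and transmission cost for large gossiping rings and periodic one-dimensional networks, with fixed link probabilities, identical direct links and $C=o(n^3)$. A policy that moves by a fixed stride after each success is asymptotically optimal for the whole age distribution. The same formula gives the worst case over strongly connected networks. On a shared channel with $C=O(n^{3/2})$, we proved only that the stride policy is asymptotically within $1.5\%$ of optimal on the ring. Closing this gap, and finding the optimal constant for two-dimensional grids, remain open.

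\end{document}
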